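# Greedy Least Squares Meets the Lower Bound for the Matching-Shoulders Lob-Pass Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Kilian, Lang and Pearlmutter (1994) proposed a greedy least squares player for the matching shoulders lob-pass game. Their simulations suggested logarithmic regret, but they gave no proof. We show that against every opponent whose payoff lines have matching shoulders and strictly decrease with use, its regret divided by $\log t$ converges almost surely to an explicit constant. The same holds, also in mean, for the total cost of its deviations from the best lob rate. No player has a smaller constant in expectation, averaged over an interval of opponents.

The player's only exploration is a guard that forces about $4\sqrt t$ uses of each shot. We show how far this can be reduced. Any sublinear guard growing faster than $\log^{3/2}t$ suffices, while a guard of $K\log t$, for any constant $K$, allows expected regret $t^{1-\epsilon}$.

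## 1 Background

On play $i=0,1,\dots$ we choose a lob ($A_i=1$) or a pass ($A_i=0$). Let $r_i$ be the fraction of lobs among the earlier plays, with $r_0=1/2$. A lob scores with probability $c-ar_i$ and a pass with probability $c-b(1-r_i)$, where $0<a,b\le c\le1$ are unknown. The shared value $c$ is the matching shoulders condition. Put
$$k=a+b,\quad p=b/k,\quad q=1-p,\quad \rho=pq,\quad h=k\rho,\quad v=c-h,\quad \sigma^2=v(1-v).$$
Steady play at rate $r$ earns $v-k(r-p)^2$ per shot, so $p$ is the best rate. We work with
$$x_i=r_i-p,\qquad \alpha_i=A_i-p,\qquad z_i=ix_i,\qquad Q_t=\sum_{i<t}x_i^2 .$$
If $\mu_i$ denotes the scoring probability of play $i$, then
$$\mu_i=v-k\alpha_ix_i,\qquad z_{i+1}=z_i+\alpha_i,\qquad \alpha_i^2=\rho+(q-p)\alpha_i. \tag{1}$$

There are two natural ways to keep score. The *regret* is $R_t=tv-\sum_{i<t}\mu_i$. The *loss* $W_t=kQ_t$ adds up the steady-state cost of the rates visited. To relate them, write $\alpha_ix_i=(z_{i+1}^2-z_i^2-\alpha_i^2)/2i$, sum by parts, and use $\sum_{1\le i<t}|x_i|/i=O(\sqrt{Q_t})$. For every sequence of shots this gives
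$$R_t=\tfrac k2\left(tx_t^2+Q_t-\rho\log t\right)+O(1+\sqrt{Q_t}). \tag{2}$$
Pagès (2005) uses a summation of this kind. By (2), the best fully informed player has $R_t=-\frac h2\log t+O(1)$. Measuring against that player would therefore add $h/2$ to all our regret constants.

The rate also has a speed limit. We have $|z_i|\ge|z_t|/2$ for the last $\lfloor|z_t|/2\rfloor$ indices $i<t$, and $\sum_{i<t}|x_i|\le\sqrt{tQ_t}$ with $Q_t\le t$. Hence
$$|z_t|+\sum_{i<t}|x_i|=O\big(t^{2/3}(1+Q_t)^{1/3}\big). \tag{3}$$

Abe and Takeuchi (1993) formulated the learning problem. Kilian, Lang and Pearlmutter (1994) obtained $O(\log t)$ regret, with probability tending to 1, by noisy binary search. Takeuchi, Abe and Amari (2000) give upper and lower bounds of order $\log t$, and Hiraoka and Amari (1998) treat nonparametric payoffs. We know of no analysis of the greedy player that Kilian et al. recommended for practical use.

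There was reason to doubt that player. For the related multiperiod control problem, Lai and Robbins (1982) showed that greedy least squares can converge to the wrong point. They recovered efficiency by confining the slope estimate to a known interval that excludes zero. The lob-pass player has no such restriction, and its fitted slopes may be huge or have the wrong sign. Moreover, the consistency theorem of Lai and Wei (1982) requires the information about the slopes to grow faster than $\log t$, which logarithmic loss rules out.

Section 2 makes the constant in the known lower bound explicit by a standard argument. The main results are Theorem 3.1, which shows that the greedy player attains this constant, and Theorem 4.1, which limits how little it may explore. We write $X\lesssim Y$ for $X=O(Y)$. Outside section 2, hidden constants depend only on a positive lower bound for $a,b$ and on the guard defined in section 3, unless we say otherwise.

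## 2 A Lower Bound

Fix $v$ and $k$, so that $p$ determines the opponent. Let $I\subset(0,1)$ be a closed interval of values of $p$ for which all payoffs lie strictly between 0 and 1.

**Theorem 2.1** *Every player satisfies*
$$\liminf_{t\to\infty}\int_I\frac{E_pW_t}{\log t}\,dp\ge\int_I\frac{\sigma^2}{h}\,dp,\qquad
\liminf_{t\to\infty}\int_I\frac{E_pR_t}{\log t}\,dp\ge\int_I\frac{\sigma^2-h^2}{2h}\,dp.$$

**Proof.** Cut $I$ into short intervals. On one of them, $I'$, choose a smooth prior density that vanishes at the ends, is at most $(1+\epsilon)/|I'|$, and has finite Fisher information $J$. A bar will denote averaging over this prior.

By (1), $\partial\mu_i/\partial p=k(\alpha_i+x_i)$. By (1) and (3), the Fisher information in the first $u$ plays is
$$F_u=k^2E\sum_{i<u}\frac{(\alpha_i+x_i)^2}{\mu_i(1-\mu_i)}=\frac{k^2\rho u}{\sigma^2}+O\big(u^{2/3}(1+EQ_u)^{1/3}\big).$$
View $r_u$ as an estimator of $p$. The van Trees inequality (Gill and Levit, 1995) gives $\bar Ex_u^2\ge1/(J+\bar F_u)$.

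If $\bar EQ_t\le\log^2t$, the averaged error term is $o(u)$ uniformly for $\log^3t\le u<t$. Summing over these $u$ gives
$$\bar EQ_t\ge\left(\frac{\sigma^2}{k^2\bar\rho}-o(1)\right)\log t.$$
This also holds trivially if $\bar EQ_t>\log^2t$. Add over the intervals, and let their lengths and $\epsilon$ tend to zero. This proves the first claim, and the second follows from (2). □

## 3 The Greedy Player Meets the Bound

A *guard* is a nondecreasing function $G(t)=o(t)$. Let $n_t$ be the number of uses of the less used shot in the first $t$ plays. The greedy player chooses play $t$ as follows, breaking ties arbitrarily.

* If $n_t<G(t+1)$, it plays the less used shot.
* Otherwise it fits $(a,b,c)\in\mathbb R^3$ to all past outcomes by ordinary least squares, and plays the shot with the larger fitted payoff at $r_t$.

We fix the opening as lob, pass, lob, pass, which makes the fit unique. Kilian et al. use $G(t)=4t/\sqrt{t+64}$.

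The difficulty is to show that this player learns the slopes. We argue that a wrong slope estimate can persist only if the rate has barely moved, and that greedy play then forces $Q_t=O((\log\log t)^2)$. On the other hand, a greedy player must chase the noise in its own estimates, and this makes $Q_t$ much larger. So the slope estimate is eventually right. From then on the rate follows an efficient estimator of $p$.

Pairs of lines with matching shoulders are exactly the combinations of $1$, $A+r$ and $Ar$. For the analysis we may therefore write the fit at time $t$ as
$$\hat v_t+\hat d_t(\alpha+x)-\hat k_t\alpha x,\qquad\text{where }\alpha=A-p,\ x=r-p.$$
The true coefficients are $(v,0,k)$. Put $\tilde v_t=\hat v_t-v$ and $\tilde k_t=\hat k_t-k$. The fitted advantage of a lob is $\hat g_t=\hat d_t-\hat k_tx_t$, so every unforced play satisfies $\alpha_t\hat g_t\ge0$.

Let $\varepsilon_i$ be the outcome of play $i$ minus $\mu_i$, and define
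$$\bar x_t=\frac1t\sum_{i<t}x_i,\qquad S_t=\sum_{i<t}(x_i-\bar x_t)^2,$$
$$M_t=\sum_{i<t}(\alpha_i+x_i)\varepsilon_i,\qquad m_t=\frac{M_t}{\rho t},\qquad H_t=\sum_{1\le i<t}m_i^2.$$
We will use Hardy's inequality, $\sum_{1\le i\le t}\bar x_i^2\le4Q_t$.

**Theorem 3.1** *Let $G$ be a guard with $G(t)/\log^{3/2}t\to\infty$. Against every matching shoulders opponent with $a,b>0$, the greedy player has the following properties.*

1. *$W_t/\log t\to\sigma^2/h$ almost surely and in $L^1$.*
2. *$R_t/\log t\to(\sigma^2-h^2)/2h$ almost surely, and $(t\log t)^{-1}\sum_{u\le t}ER_u$ has the same limit.*
3. *Almost surely, both fitted slopes have error $O(\sqrt{\log\log t/\log t})$.*

*It also attains equality in the first inequality of Theorem 2.1.*

**Proof.** Lemma 5.3 provides random variables $\xi\ge1$ and $T$ with $E\xi^2+ET\lesssim1$. Put
$$B_t=\xi+\log\log t+\log(1+Q_t).$$
Fix a small $\eta>0$, and call a time $t\ge2T$ *bad* if $|\tilde k_t|>\eta$.

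*There are finitely many bad times.* At a bad time, Lemma 5.3(b) gives $S_t\lesssim B_t/\eta^2$, and it gives $\tilde k_i^2\lesssim B_t$ for $T\le i\le t$. Lemma 5.5 then yields $Q_t\lesssim B_t^2/\eta^2$. Since $B_t$ involves $Q_t$ only through its logarithm,
$$Q_t\le C_\eta(\xi+\log\log t)^2\qquad\text{at every bad time.} \tag{4}$$
By Lemma 5.6, $H_t-H_T\le C'_\eta(\xi+\log\log t)^3$ at every bad time. But $H_t\sim(\sigma^2/\rho)\log t$ almost surely, by Lemma 5.4. So almost surely the bad times stop. As $\eta$ is arbitrary, $\hat k_t\to k$.

*The loss.* Given $t>2T$, let $\tau$ be the least integer $\ge2T$ such that $[\tau,t)$ contains no bad time. Let $\tau'$ be the first time in $(\tau,t)$ at which the shot changes, or $t$ if there is none. By Lemma 5.7(b) and (4),
$$Q_{\tau'}\lesssim1+Q_\tau\lesssim T+C_\eta(\xi+\log\log t)^2. \tag{5}$$
Apply Lemma 5.7(a) at each time in $[\tau',t)$. The triangle inequality in $\ell^2$ and Hardy's inequality give
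$$\left|\sqrt{Q_t-Q_{\tau'}}-\tfrac1k\sqrt{H_t-H_{\tau'}}\right|\lesssim\eta\left(\sqrt{H_t}+\sqrt{Q_t}\right)+1, \tag{6}$$
with a constant independent of $\eta$. Almost surely $\tau$ and $\tau'$ are eventually constant in $t$. Letting $t\to\infty$ and then $\eta\to0$ shows that $Q_t/H_t\to1/k^2$. This is the almost sure limit in part 1.

For one fixed small $\eta$, (5) and (6) also give
$$Q_t\lesssim H_t+T+(\xi+\log\log t)^2,$$
which is trivially true for $4\le t\le2T$ as well. By Lemma 5.4, $Q_t/\log t$ is therefore uniformly integrable, and part 1 follows. The same bound gives $EQ_t\lesssim\log t$ uniformly for $p\in I$. Dominated convergence then proves the last sentence of the theorem.

*The regret.* For large $t$, Lemma 5.7(a) gives $tx_t^2\lesssim tm_t^2+\eta^2Q_t+1$. By Lemma 5.4, $tm_t^2=o(\log t)$. Hence $tx_t^2=o(\log t)$ almost surely, and (2) gives the first limit in part 2. For the second, average (2) over time and note that, by part 1,
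$$\frac1t\sum_{u<t}uEx_u^2=EQ_t-\frac1t\sum_{u\le t}EQ_u=o(\log t).$$

*The slopes.* We now know that $B_t=O(\log\log t)$ and $\tilde k_t\to0$ almost surely. Lemma 5.5 shows that $S_t$ has order $\log t$, so Lemma 5.3(b) gives $\tilde k_t^2=O(\log\log t/\log t)$. It also gives $\hat d_t=O(t^{-0.4})$. Finally, $\hat a_t=q\hat k_t-\hat d_t$ and $\hat b_t=p\hat k_t+\hat d_t$. □

For example, the payoff lines $1-r/2$ and $r$ give $R_t\sim\frac16\log t$. This leading term is about 2.7 after ten million plays.

We have not proved that $ER_t/\log t$ converges without averaging over time. That would require control of the term $tx_t^2$ in (2) on rare events. The statements about expected loss and almost sure regret need no averaging.

## 4 A Note on the Guard

Theorem 3.1 allows the original guard to be reduced from $4\sqrt t$ to $\log^2t$, for instance. It cannot be reduced to any multiple of $\log t$. The proof uses a change of measure, in the manner of Lai and Robbins (1985).

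**Theorem 4.1** *For all $K,\epsilon>0$ there is a matching shoulders opponent with $a=b>0$ against which the greedy player with guard $G(t)=K\log t$ has $EW_t\ge t^{1-\epsilon}$ and $ER_t\ge t^{1-\epsilon}$ for all large $t$.*

**Proof.** Let $0<\delta\le1/8$. The true opponent has $a=b=\delta$ and $c=\frac12+\delta$, so its payoff is $\mu=\frac12+\delta(A+r-2Ar)$. Compare it with the payoff $\mu'=\frac12-\delta(A+r)$. This also has matching shoulders, but a pass is better by $\delta$ at every rate. Call the two laws of play $P$ and $P'$, and let $N_t$ count the lobs before time $t$.

By (8), $n_t\gtrsim\log t$. Lemmas 5.1(b) and 5.2 therefore show that $P'$-almost surely the errors in both fitted payoffs at $r_t$ tend to zero. From some time on, every lob is forced. So the event $F=\{N_t\le2K\log t\}$ satisfies $P'(F)\ge1/2$ for large $t$.

Stop the game at time $t$, or earlier if the number of lobs exceeds $2K\log t$. The stopped game determines $F$. We have $|\mu-\mu'|\le2\delta(A+r)$ and $\mu\in[\frac12,\frac58]$. A history with $N\ge1$ lobs has $r_i\le\min(1,N/i)$, and hence $\sum(A_i+r_i)^2=O(N)$. The relative entropy of the stopped laws is therefore at most $C\delta^2K\log t$ for large $t$, with $C$ absolute. By data processing,
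$$P'(F)\log\frac1{P(F)}-\log2\le C\delta^2K\log t,$$
so $P(F)\ge\frac14t^{-2CK\delta^2}$.

On $F$ we have $r_i\le1/4$ for $8K\log t\le i\le t$, whereas $p=1/2$. Thus $Q_t\ge t/20$ on $F$ for large $t$. Choosing $\delta$ with $2CK\delta^2<\epsilon$ gives the claim for the loss. It gives the claim for the regret too, because (2) implies $R_t\ge W_t/4-O(\log t)$. □

Guards between $\log t$ and $\log^{3/2}t$ remain undecided.

## 5 Appendix: Least Squares under Greedy Play

For a pair of lines $f(A,r)$ with matching shoulders, put $\|f\|_t^2=\sum_{i<t}f(A_i,r_i)^2$. Throughout, $t\ge4$. The opening contains a lob at rate $1/2$ and passes at rates $1$ and $2/3$, so the coefficients of $f$ are $O(\|f\|_t)$. Let $f_t$ be the fitted payoff minus the true one.

The usual bound on $\|f_t\|_t^2$ has order $\log t$, which is too large for us. The next lemma replaces it by $\log\log t$ plus the logarithm of a measure of collinearity. Whitehouse, Wu and Ramdas (2023) prove related bounds involving the condition number.

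**Lemma 5.1** *There is a random variable $\xi\ge1$ with $\Pr(\xi>\lambda)\lesssim e^{-\lambda}$ such that, for all $t$:*

*(a) $\|f_t\|_t^2\lesssim B_t$, and $t(\tilde v_t^2+\hat d_t^2)\lesssim(1+Q_t)B_t$.*

*(b) $\|f_t\|_t^2\lesssim\xi+\log\log t+\log n_t$.*

*Part (b) holds for any true lines with matching shoulders and values in $[0,1]$, whatever the signs of their slopes.*

**Proof.** Fix $s\in[0,1]$, and use the features
$$\phi_i=\big(1,\ A_i+r_i-2s,\ -(A_i-s)(r_i-s)\big).$$
Put $V=\sum_{i<t}\phi_i\phi_i^\top$ and $U=\sum_{i<t}\phi_i\varepsilon_i$. Then $\|f_t\|_t^2=U^\top V^{-1}U$, and the eigenvalues of $V$ lie between a positive constant and $O(t)$.

We use Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011). For predictable features, conditionally $\frac12$-subgaussian noise and a fixed positive definite $\Lambda$, it states that with probability at least $1-\delta$, for all $t$,
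$$U^\top(V+\Lambda)^{-1}U\le\frac14\log\frac{\det(V+\Lambda)}{\det\Lambda}+\frac12\log\frac1\delta.$$
Apply it to every $\Lambda=\mathrm{diag}(2^{j_1},2^{j_2},2^{j_3})$ with $j\in\mathbb Z^3$, taking $\delta=e^{-\lambda}\prod_l(1+|j_l|)^{-2}$. Let $\xi$ be the least $\lambda\ge1$ for which all these inequalities hold. A union bound gives the stated tail.

Let $D$ be the diagonal part of $V$, and let $\chi$ be the least number with $D\preceq\chi V$. Then $1\le\chi\lesssim t$. Choose $\Lambda$ from our family with $D/2\chi\preceq\Lambda\preceq D/\chi$. Its exponents are $O(\log t)$, and $V+\Lambda\preceq2V$. By Hadamard's inequality, the ratio of determinants is at most $(1+2\chi)^3$. Therefore
$$\|f_t\|_t^2\lesssim\xi+\log\log t+\log\chi. \tag{7}$$

For (a), take $s=p$. Every $\theta\in\mathbb R^3$ satisfies
$$\sum_{i<t}(\theta_1+\theta_2\alpha_i)^2\lesssim\theta^\top V\theta+Q_t|\theta|^2\lesssim(1+Q_t)\,\theta^\top V\theta.$$
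If $|x_t|\le\rho/2$, each shot makes up a constant fraction of the plays, so
$$t(\theta_1^2+\theta_2^2)\lesssim(1+Q_t)\,\theta^\top V\theta.$$
Otherwise $1+Q_t\gtrsim t$ by (3), and this inequality is immediate. Since $V_{33}\le Q_t$, we get $\chi\lesssim1+Q_t$. Both claims follow.

For (b), take $s=0$. If there have been $N$ lobs, then $r_i\le\min(1,N/i)$ gives $V_{22},V_{33}\lesssim N$. Hence $t\theta_1^2\lesssim\theta^\top V\theta+N|\theta|^2$, and so $\chi\lesssim N$. Taking $s=1$ does the same for passes. We use the largest of the variables $\xi$ obtained. □

The fitted lines may be poor globally, but the speed limit makes them good at the current rate. This fact is deterministic.

**Lemma 5.2** *For any shots following the opening, any $f$ with matching shoulders, and $A\in\{0,1\}$, we have $|f(A,r_t)|\lesssim n_t^{-1/3}\|f\|_t$.*

**Proof.** By symmetry take $A=1$. Normalize $\|f\|_t=1$, so that both slopes are $O(1)$. Put $n=n_t$ and $\delta=n^{-1/3}$. We may assume that $n$ is large.

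Among the last $j=\lceil n^{2/3}\rceil$ lobs there is one, play $w$, with $|f(1,r_w)|\le\delta$. Put $\Delta=r_w-r_t$. Then $\Delta\ge-j/t\ge-\delta$. If $\Delta\le\delta$, we are done.

Suppose that $\Delta>\delta$. At least $n/2$ lobs precede play $w$, so a pass at a time $i\ge w$ lowers the rate by $r_i/(i+1)\le2r_i^2/n$. The rate must descend across both the top third and the bottom third of $[r_t,r_w]$. The number of passes played within each of these thirds is therefore at least
$$\frac{\Delta/3-2/n}{2r_w^2/n}\gtrsim\frac{n\Delta}{r_w^2}.$$
So each of the two contains a rate $r$ with $|f(0,r)|\lesssim r_w/\sqrt{n\Delta}$. Extrapolating the pass line and using matching shoulders gives
$$|f(1,0)|=|f(0,1)|\lesssim r_w/\sqrt{n\Delta^3}.$$
Interpolating the lob line now gives
$$|f(1,r_t)|\le|f(1,r_w)|+\frac\Delta{r_w}|f(1,0)|\lesssim\delta+\frac1{\sqrt{n\Delta}}\le2\delta.\qquad\square$$

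For $t\ge8$, any guard ensures that
$$n_t\ge\min\{G(\lfloor t/2\rfloor),\ t/4-1\}. \tag{8}$$
Indeed, if $n_t<G(\lfloor t/2\rfloor)$, then all plays in the second half were forced. Any two consecutive forced plays raise the smaller count.

From now on, the player and the opponent are those of Theorem 3.1.

**Lemma 5.3** *After enlarging $\xi$, keeping its exponential tail, there is a random time $T$ with $ET\lesssim1$ such that the following hold for all $t\ge T$. The guard is inactive, $|z_t|\lesssim t^{0.7}$, and:*

*(a) $\hat g_t=m_t+\tilde k_t\bar x_t-\hat k_tx_t+O(t^{-0.55})$.*

*(b) $\tilde k_t^2+t(\hat d_t-\tilde k_t\bar x_t)^2+\tilde k_t^2S_t\lesssim B_t$.*

*(c) $|M_t-M_w|\lesssim\sqrt{(t-w)\log t}$ for all $0\le w\le t$.*

*We may take $T$ to exceed any given constant.*

**Proof.** By Azuma's inequality and a union bound, we can enlarge $\xi$ so that $|M_t-M_w|^2\lesssim(t-w)(\xi+\log t)$ for all $w\le t$. Put $T_0=\lceil C_0e^{\xi/8}\rceil$ with $C_0$ large. For $t\ge T_0$ we then have (c), and $B_t\lesssim\log t$. Lemmas 5.1(a) and 5.2 give
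$$|\hat g_t+kx_t|\lesssim n_t^{-1/3}\sqrt{\log t}. \tag{9}$$

We use the following observation twice. Suppose that $F\ge0$ is nondecreasing, and that for all $i\ge w$ we have $\alpha_iz_i<0$ whenever $|z_i|>F(i)$. Then, by induction, $|z_t|\le\max\{w,F(t)+1\}$.

By (8) and the assumption on $G$, the right side of (9) tends to zero. Since $G=o(t)$, forced plays at large times move the rate toward $p$. The observation therefore applies with $w=T_0$ and $F(i)=\rho i/4$. Thus from a time $T_1=C_1T_0$ on, we have $|x_t|\le\rho/2$, we have $n_t\gtrsim t$, and the guard is inactive.

By (9), the observation now applies with $w=T_1$ and $F(i)=i^{0.7}$. It follows that $|z_t|\le\max\{T_1,t^{0.7}+1\}$ and $Q_t\lesssim T_1+t^{0.4}$. Set $T=T_1^3$, which has bounded mean. For $t\ge T$ we have
$$|z_t|\lesssim t^{0.7},\qquad Q_t\lesssim t^{0.4},\qquad t|\bar x_t|\lesssim t^{0.7},\qquad\Big|\sum_{i<t}\alpha_ix_i\Big|\lesssim t^{0.4},$$
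the last by (2). Using (1), the matrix $V$ with $s=p$ has
$$V_{11}=t,\quad V_{12}=O(t^{0.7}),\quad V_{13}=O(t^{0.4}),$$
$$V_{22}=\rho t+O(t^{0.7}),\quad V_{23}=-\rho t\bar x_t+O(t^{0.4}).$$
Lemma 5.1(a) gives $|\tilde v_t|+|\hat d_t|\lesssim t^{-0.3}\sqrt{\log t}$ and $\tilde k_t^2\lesssim B_t$. The first two rows of the normal equations $V(\tilde v_t,\hat d_t,\tilde k_t)^\top=U$ become
$$\tilde v_t=\frac1t\sum_{i<t}\varepsilon_i+O(t^{-0.55}),\qquad\hat d_t-\tilde k_t\bar x_t=m_t+O(t^{-0.55}).$$
The second of these is (a).

The first row also says that $\sum\varepsilon_i=\sum f_t(A_i,r_i)$. So $(\sum\varepsilon_i)^2\le t\|f_t\|_t^2$, and hence $t\tilde v_t^2\lesssim B_t$. Now
$$f_t(A_i,r_i)=\tilde v_t+\hat d_tx_i+\alpha_i(\hat d_t-\tilde k_tx_i),$$
where $\hat d_t^2Q_t\lesssim1$ and $|\alpha_i|\ge\rho$. Therefore $\sum_{i<t}(\hat d_t-\tilde k_tx_i)^2\lesssim B_t$. Expanding about $\bar x_t$ gives (b). □

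The next lemma is a standard logarithmic law, of the kind used by Lai and Robbins (1979).

**Lemma 5.4** *Almost surely $tm_t^2=O(\log\log t)$. Moreover $EH_t\lesssim\log t$, and $H_t/\log t\to\sigma^2/\rho$ almost surely and in $L^1$.*

**Proof.** The martingale $M$ has bounded increments $\zeta_i=M_{i+1}-M_i$. The upper half of the law of the iterated logarithm gives the first claim, and $EM_t^2\lesssim t$ gives the second.

Given the past and $A_i$, the variance of $\zeta_i$ is $\sigma^2\alpha_i^2+O(|x_i|)$. Since $x_t\to0$, (1) and the martingale strong law give $t^{-1}\sum_{i<t}\zeta_i^2\to\rho\sigma^2$ almost surely. Telescoping $M_i^2/i$ gives
$$\sum_{1\le i<t}\frac{M_i^2}{i(i+1)}=\sum_{i<t}\frac{\zeta_i^2}{i+1}+2\sum_{i<t}\frac{M_i\zeta_i}{i+1}-\frac{M_t^2}t.$$
The first sum on the right is $(\rho\sigma^2+o(1))\log t$. The second is a martingale with predictable variation $O(H_t)$, so it is $o(H_t)+O(1)$. This proves the almost sure limit.

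By bounded convergence, $EM_t^2\sim\rho\sigma^2t$, so the means converge too. Scheffé's lemma gives convergence in $L^1$. □

A greedy player cannot hold its rate nearly constant anywhere except near $p$.

**Lemma 5.5** *For $t\ge2T$, let $J_t=\max_{t/2\le i<t}|\tilde k_i|$. Then $Q_t\lesssim B_t+(1+J_t^2)S_t$.*

**Proof.** Put
$$u_i=\hat g_i+k\bar x_t=(\hat d_i-\tilde k_i\bar x_i)-\tilde k_i(x_i-\bar x_i)-k(x_i-\bar x_t).$$
Lemma 5.3(b) and the identity $S_{i+1}-S_i=\frac i{i+1}(x_i-\bar x_i)^2$ give
$$\sum_{t/2\le i<t}u_i^2\lesssim B_t+(1+J_t^2)S_t.$$
At a lob $u_i\ge k\bar x_t$, and at a pass $u_i\le k\bar x_t$. Since $|z_i|\lesssim i^{0.7}$, each shot is played $\gtrsim t$ times in $[t/2,t)$. Whatever the sign of $\bar x_t$, the sum is therefore $\gtrsim t\bar x_t^2$. Finally, $Q_t=S_t+t\bar x_t^2$. □

Nor can it stay too close to $p$.

**Lemma 5.6** *For $t\ge T$, we have $H_t-H_T\lesssim B_t(1+Q_t)$.*

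**Proof.** All sums are over $T\le i<t$. Put $H=\sum m_i^2$ and $\psi_i=m_i|m_i|$. If $\alpha_im_i<0$, then $\alpha_i\hat g_i\ge0$ and Lemma 5.3 give
$$|m_i|\le|\hat g_i-m_i|\lesssim\sqrt{B_t}\,(|x_i|+|\bar x_i|)+i^{-0.55}.$$
At all other times, $|\alpha_i|m_i^2=\alpha_i\psi_i$. By Hardy's inequality,
$$\rho H\le\sum\alpha_i\psi_i+O\big(B_t(1+Q_t)\big).$$
Summation by parts gives
$$\sum\alpha_i\psi_i=z_t\psi_t-z_T\psi_T-\sum z_{i+1}(\psi_{i+1}-\psi_i).$$
The boundary terms are $O(1)$, since $|z_i|\lesssim i^{0.7}$ and $m_i^2\lesssim(\log i)/i$. As $|m_{i+1}-m_i|\lesssim1/i$, the last sum is at most a constant times
$$\sum(|x_i|+1/i)(|m_i|+1/i)\lesssim\sqrt{(1+Q_t)(1+H)}.$$
Solving for $H$ proves the lemma. □

Finally, while the slope estimate is good, the rate follows $m_t/k$.

**Lemma 5.7** *Let $\eta>0$ be sufficiently small, let $T\le\tau\le t$, and suppose that $|\tilde k_i|\le\eta$ for $\tau\le i\le t$. The following hold with constants independent of $\eta$.*

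*(a) If plays $\tau,\dots,t$ include both shots, then $|x_t-m_t/k|\lesssim\eta(|m_t|+|\bar x_t|)+t^{-0.55}$.*

*(b) Otherwise, $Q_{t+1}\lesssim1+Q_\tau$.*

**Proof.** Put $X_i=i\bar x_i$ and $e_i=\eta(|M_i|+|X_i|)+i^{0.45}$. Multiply Lemma 5.3(a) by $i/\hat k_i$, noting that $\hat k_i\ge k/2$. For $\tau\le i\le t$ we obtain
$$z_i\le M_i/h+Ce_i\ \text{ at a lob},\qquad z_i\ge M_i/h-Ce_i\ \text{ at a pass}. \tag{10}$$
Take $\eta$ so small that $C\eta\le\rho/2$. By symmetry, suppose that play $t$ is a lob.

(a) The upper bound on $z_t$ is in (10). For the lower bound, let $w\ge\tau$ be the time of the last pass, so that $z_t=z_w+q(t-w)-1$. Apply (10) at $w$, and use $|X_t-X_w|\le t-w$ and Lemma 5.3(c). This gives
$$z_t\ge M_t/h-Ce_t-1+\tfrac q2(t-w)-O\big(\sqrt{(t-w)\log t}\big).$$
The last three terms total at least $-O(\log t)$, and $\log t\lesssim e_t$. So $|z_t-M_t/h|\lesssim e_t$. Divide by $t$.

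(b) Here $z_t=z_\tau+q(t-\tau)$. Since $|z_i|\lesssim i^{0.7}$, this forces $t\le2\tau$. By (10), Lemma 5.3(c) and (3),
$$t-\tau\lesssim|z_\tau|+|X_\tau|+\sqrt{\tau\log\tau}\lesssim\ell,\qquad\text{where }\ell=\tau^{2/3}(1+Q_\tau)^{1/3}.$$
Thus $|z_i|\lesssim\ell$ throughout the run, and $Q_{t+1}-Q_\tau\lesssim\ell^3/\tau^2=1+Q_\tau$. □
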